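\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xold}{x^{\mathrm{old}}}
\DeclareMathOperator{\ex}{ex}
\newcommand{\oea}{$(1+1)$~EA\xspace}
\newcommand{\algo}{$(\gamma+1)$~REA\xspace}

\begin{document}

\title{The Exact Power of Structural Diversity\\ in Re-Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The $(\gamma+1)$ Re-Optimization EA (REA) of Doerr, Doerr, and Neumann stores the best solution at each Hamming distance up to $\gamma$ from a previous solution. It is known to be fast for particular changes to a few problems. We determine on which problems it is efficient after an arbitrary change of the weights.

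Call the \emph{radius} of a function the smallest $r$ such that adding a linear term never creates a non-global local optimum for flips of at most $r$ bits. On every function of radius $r$, the REA finds an optimum at distance $\delta\le\gamma$ in expected time $O(\gamma\delta n^r)$, whatever the function values are. Conversely, every function of radius $r$ yields instances on which the REA needs time $n^{r-o(1)}$ for all $\gamma\le n/4$. In this range, polynomial re-optimization time is thus equivalent to bounded radius. The upper bound depends on the diversity mechanism: on some functions of constant radius, the (1+1)~EA needs time $2^{\Omega(\delta)}n$.

We then show how to get past bounded radius. If the algorithm also stores the best solution for each distance and each pair of one-bits, it solves weighted matroid intersection exactly in expected time $O(\delta n^6)$, using only standard bit mutation and fitness comparisons.
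\end{abstract}

\section{Introduction}

After the data of an optimization problem have changed, the previous optimum may have a poor objective value and still differ from a new optimum in only a few variables. Doerr, Doerr, and Neumann~\cite{DDN} showed that an evolutionary algorithm can waste this advantage. On \textsc{LeadingOnes}, the \oea needs quadratic time even from a random neighbor of the optimum. Their remedy, the \algo, keeps one solution for every Hamming distance up to $\gamma$ from the old solution. They proved bounds of the form $O(\gamma\delta n)$, where $\delta$ measures the change, for \textsc{LeadingOnes}, for linear functions whose cardinality bound moves, and for spanning trees when edges are inserted or deleted.

Related analyses treat dynamic cardinality constraints~\cite{Shi}, frequent changes to \textsc{LeadingOnes}~\cite{BBD}, and good initial solutions for \textsc{OneMax}~\cite{ABD}. The \algo can also be read as a MAP-Elites algorithm~\cite{MC} whose only feature is the distance to the old solution. Runtime guarantees for MAP-Elites exist for spanning trees, submodular maximization, and shortest paths, among other problems~\cite{BS,Dang}. Each of these results concerns a specific problem. They do not say which property of a problem makes structural diversity succeed, or where the mechanism must fail. We answer both questions for changes that add an arbitrary linear function to the objective, as any change of item or edge weights does.

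The answer is given by a single number, the \emph{radius} $\rho(f)$. It is the smallest $r$ such that, for every linear $\ell$, every non-optimal solution of $f+\ell$ can be improved by flipping at most $r$ bits. We prove that the unmodified \algo re-optimizes every function $f$ in expected time $O(\gamma\delta n^{\rho(f)})$. This covers matroids with arbitrary new weights, gross substitutes valuations, and linear functions under a fixed number of constraints with small coefficients. We also prove a converse. From \emph{any} function $f$, adding variables and a linear term produces instances that cost $n^{\rho(f)-o(1)}$ iterations for all $\gamma\le n/4$. For problem classes closed under these two operations, the radius therefore determines the exponent of $n$, and it decides whether the re-optimization time is polynomial (Theorem~\ref{thm:dichotomy}).

Functions of bounded radius have no local optima that a constant number of bit flips cannot leave. One might therefore suspect that diversity succeeds only where it is not needed. We show that this is false. There are functions of constant radius on which the \oea needs $2^{\Omega(\delta)}n$ iterations with overwhelming probability, however it breaks ties (Theorem~\ref{thm:oea}). Thus, within the very class on which the \algo is always efficient, its advantage over the \oea can be exponential.

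Our last result concerns problems of unbounded radius, such as those that require long augmenting paths. We refine the archive so that it stores a best solution for each distance and each pair of one-bits. This algorithm knows nothing about the problem and has no crossover. It nevertheless solves weighted matroid intersection, encoded with two bits per element, in expected time $O(\delta n^6)$ for all weights (Theorem~\ref{thm:intersection}). For comparison, Reichel and Skutella~\cite{RS} proved a $\frac12$-approximation for simple evolutionary algorithms on this problem, and the \oea can need exponential time already for unweighted bipartite matching~\cite{GW}. A problem-specific algorithm that uses only comparisons is given in~\cite{CA}.

Several of our ideas have predecessors. The link between local optima and the edges of a polytope goes back to Savage~\cite{Savage}. Our upper bound rests on the observation that the \algo carries out the parametric method of Gass and Saaty~\cite{GS}. That method has been used with the Hamming distance as second objective for linear programs over 0/1 polytopes~\cite{Black}. Related arguments appear for M-convex functions~\cite{Shioura} and for bi-objective spanning trees~\cite{Neumann}. Our hard function for the \oea borrows the idea of a moving target from long paths~\cite{HGD} and from hard monotone functions~\cite{DJSWZ,LS}. The additional difficulty here is to exclude local optima under all linear changes at once.

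Section~\ref{sec:setting} describes the algorithm and the radius. Section~\ref{sec:general} contains the characterization, Section~\ref{sec:oea} the lower bound for the \oea, and Section~\ref{sec:intersection} the result on matroid intersection.

\section{The $(\gamma+1)$ REA and the Radius of a Function}
\label{sec:setting}

We maximize functions $f:\{0,1\}^n\to\R\cup\{-\infty\}$. A point is \emph{feasible} if its value is finite, and we assume that there are at least two feasible points. We identify a bit string with the set of its one-bits, write $\oplus$ for the symmetric difference, and put $H(x,y)=|x\oplus y|$. Linear functions may have a constant term.

The algorithm receives a feasible point $\xold$. We write $d(x)=H(x,\xold)$ and note that $d$ is a linear function on $\{0,1\}^n$. By $\delta$ we denote the smallest distance of an optimum of $f$ from $\xold$. The \emph{re-optimization time} is the number of iterations until an optimum has been found.

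The \algo~\cite{DDN} has cells $0,\dots,\gamma+1$, and a point $x$ belongs to cell $\min\{d(x),\gamma+1\}$. At the start, cell $0$ holds $\xold$, the other cells are empty, and $x^*=\xold$. One iteration works as follows.
\begin{enumerate}
\item With probability $1/2$, the parent is $x^*$. Otherwise it is chosen uniformly from the other stored points (and is $x^*$ if there are none).
\item The offspring $y$ is created by standard bit mutation, which flips each bit independently with probability $1/n$.
\item The offspring takes over its cell if the cell is empty or its occupant has fitness at most $f(y)$. It becomes the new $x^*$ if $f(y)\ge f(x^*)$.
\end{enumerate}
The point $x^*$ always occupies a cell. Hence every stored point is selected with probability at least $1/(2(\gamma+1))$. The \oea is the algorithm that always uses $x^*$ as the parent.

\subsection{The Radius}

\begin{definition}
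The \emph{radius} $\rho(f)$ is the largest distance $H(x,y)$ between two points that are, for some linear function $\ell$, the only two optima of $f+\ell$.
\end{definition}

Adding a linear function does not change the radius. The next lemma shows that the definition agrees with the description in the introduction.

\begin{lemma}\label{lem:radius}
We have $\rho(f)\le r$ if and only if, for every linear $\ell$, every feasible point that is not optimal for $f+\ell$ has a strictly better point within distance $r$.
\end{lemma}

\begin{proof}
Let $x$ and $y$ be the only optima of $f+\ell$, with $H(x,y)>r$. Take a bit in which they differ and change its coefficient slightly in favor of $y$. Then $y$ is the only point that is better than $x$, so the condition fails.

Now let $\rho(f)\le r$, and let $P$ be the convex hull of all $(x,t)$ with $x$ feasible and $t\le f(x)$. The vertices of this polyhedron are the points $(x,f(x))$, and its unbounded edges point straight down. A bounded edge is the set of maximizers over $P$ of some function $t+\ell'(x)$. No three 0/1 vectors are collinear, so the two ends of the edge give the only optima of $f+\ell'$. They therefore have distance at most $r$. A vertex that does not maximize $t+\ell(x)$ has an edge along which this function strictly increases. This edge is bounded, and its other end is the required point.
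\end{proof}

\subsection{Examples}
\label{sec:examples}

Let $e_1,\dots,e_n$ be the unit vectors and $e_0=0$. A function $h:\Z^n\to\R\cup\{-\infty\}$ is \emph{M$^\natural$-concave} if for all feasible $x,y$ and all $i$ with $x_i>y_i$ there is an index $j$, with $j=0$ or $x_j<y_j$, such that
\begin{equation}\label{eq:exchange}
h(x)+h(y)\le h(x-e_i+e_j)+h(y+e_i-e_j).
\end{equation}
A function on $\{0,1\}^n$ is extended by $-\infty$. The class is closed under adding linear functions. It contains the linear functions restricted to the bases or the independent sets of a matroid, matroid rank functions, concave functions of $|x|$, and the gross substitutes valuations; see~\cite{Murota,MurotaSurvey}. In particular, it contains the penalized fitness functions used in~\cite{DDN} for uniform constraints and for spanning trees.

\emph{Every M$^\natural$-concave function on $\{0,1\}^n$ has radius at most two.} Indeed, let $x$ and $y$ be the only optima of $h+\ell$, named so that there is an $i\in x\setminus y$. By~\eqref{eq:exchange}, some $x-e_i+e_j$ is also optimal, and so it equals $y$.

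A second family of examples comes from the following lemma, which we will also need in Section~\ref{sec:oea}. Its proof is the argument used in~\cite{EHK} to bound Graver bases.

\begin{lemma}\label{lem:split}
Let $a_1,\dots,a_m$ be linear functions in which every variable has an integer coefficient of absolute value at most $\Delta$, where $\Delta\ge 1$ is an integer. Let $R=(2m\Delta+1)^m$. For all $x\ne y$ there is a nonempty set $U\subseteq x\oplus y$ with $|U|\le R$ such that
\[
\varphi(a_j(x\oplus U))+\varphi(a_j(y\oplus U))\ge\varphi(a_j(x))+\varphi(a_j(y))
\]
for all $j$ and all concave $\varphi:\R\to\R\cup\{-\infty\}$.
\end{lemma}

\begin{proof}
For each $i\in x\oplus y$, take the vector by which $(a_1,\dots,a_m)$ changes when bit $i$ of $x$ is flipped. Let $b$ be the sum of these vectors. For each $j$, add $|b_j|$ copies of $-\operatorname{sign}(b_j)e_j$. The resulting family has sum zero.

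By the Steinitz lemma~\cite{GrS}, a zero-sum family in $\R^m$ of maximum norm at most $\Delta$ can be ordered so that all partial sums have maximum norm at most $m\Delta$. If it consists of more than $R$ integer vectors, two proper partial sums coincide, and the family splits into two nonempty zero-sum families. Hence our family can be partitioned into zero-sum parts of size at most $R$.

Take a part that contains one of the original vectors, and let $U$ be the positions of its original vectors. Then $a_j(x\oplus U)$ lies between $a_j(x)$ and $a_j(y)$. Since $a_j(x\oplus U)+a_j(y\oplus U)=a_j(x)+a_j(y)$, the claim follows from concavity.
\end{proof}

Consequently, a function $\ell+\sum_j\varphi_j\circ a_j$ with concave $\varphi_j$ has radius at most $R$, because two optima at a larger distance give a third optimum $x\oplus U$. This includes arbitrary linear profits under $m$ linear constraints with integer coefficients bounded by $\Delta$.

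In contrast, linear functions restricted to the matchings of a bipartite graph have unbounded radius. On an even cycle with unit weights, the only optima are the two perfect matchings.

\section{Re-Optimizing Arbitrary Functions}
\label{sec:general}

We now show that the radius governs the performance of the \algo. The reason for the upper bound is that $d$ is constant on each of the cells $0,\dots,\gamma$. Selection within such a cell cannot distinguish $f$ from
\[
f_\lambda=f-\lambda d ,
\]
so the algorithm works on all these functions simultaneously. As $\lambda$ decreases from $\infty$ to $0$, the optimum of $f_\lambda$ travels from $\xold$ to an optimum of $f$. It moves outwards in steps of length at most $\rho(f)$.

The reason for the lower bound is that a cell cannot tell a useful change from an irrelevant one. When enough irrelevant bits are available, they fill the cells, and a long step has to be made by a single mutation.

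\subsection{Upper Bound}

Call a point \emph{supported} if it is an optimum of $f_\lambda$ for some $\lambda\ge0$. The point $\xold$ is supported, as can be seen by taking $\lambda$ large. A supported point $x$ satisfies
\begin{equation}\label{eq:supported}
f(x)\ge f(z)\quad\text{for all $z$ with } d(z)\le d(x).
\end{equation}

\begin{lemma}\label{lem:step}
Let $x$ be supported but not optimal for $f$. Then there are $\lambda>0$ and a point $y$ such that $x$ and $y$ are both optimal for $f_\lambda$, $d(y)>d(x)$, and $H(x,y)\le\rho(f)$.
\end{lemma}

\begin{proof}
The values $\lambda\ge0$ for which $x$ is optimal form a closed set that does not contain $0$. Let $\lambda$ be its minimum. By Lemma~\ref{lem:radius}, for every $\lambda'\in[0,\lambda)$ there is a $y$ with $H(x,y)\le\rho(f)$ and $f_{\lambda'}(y)>f_{\lambda'}(x)$. The same $y$ works for a sequence of values $\lambda'$ tending to $\lambda$. Hence $f_\lambda(y)=f_\lambda(x)$. Subtracting this from the strict inequality gives $(\lambda-\lambda')(d(y)-d(x))>0$.
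\end{proof}

\begin{theorem}\label{thm:upper}
Let $f$ be arbitrary, let $\xold$ be feasible, and let $i\le\gamma+1$. The \algo finds a point of fitness at least $\max\{f(z)\mid d(z)\le i\}$ in an expected number of at most
\[
2e(\gamma+1)\,i\,n^{\rho(f)}
\]
iterations. In particular, if $\delta\le\gamma+1$, the expected re-optimization time is at most $2e(\gamma+1)\delta n^{\rho(f)}$.
\end{theorem}

\begin{proof}
We may assume $i\ge1$. A supported point in a cell $j\le\gamma$ can only be replaced by a point with the same distance and the same fitness, which is again supported. Let $j\le i-1$ be largest such that cell $j$ holds a supported point $x$. Then $j$ never decreases.

If $x$ is optimal, we are done. Otherwise take $y$ from Lemma~\ref{lem:step}. The next iteration generates $y$ with probability at least
\[
\frac1{2(\gamma+1)}\Big(\frac1n\Big)^{H(x,y)}\Big(1-\frac1n\Big)^{n-H(x,y)}\ge\frac1{2e(\gamma+1)n^{\rho(f)}}.
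\]
If $d(y)\ge i$, then $y$ has the required fitness by~\eqref{eq:supported}. If $d(y)<i$, then $y$ is stored and $j$ increases. Thus at most $i$ such events are needed.
\end{proof}

For M$^\natural$-concave functions this gives $O(\gamma\delta n^2)$ after any change that leaves $\xold$ feasible. The bounds of~\cite{DDN} are smaller by a factor of $n$ because single-bit flips suffice for the particular changes studied there. With $\gamma=n$, Theorem~\ref{thm:upper} gives $O(n^{\rho(f)+2})$ from every feasible starting point.

\subsection{Lower Bound}

The following theorem applies to every function with two distant optima. It assumes nothing about the landscape between them. Let $\Lambda$ be the smallest integer with $\Lambda!\ge n^4$, so that $\Lambda=O(\log n/\log\log n)$.

\begin{theorem}\label{thm:lower}
Let $g$ be a function on $m$ bits that has exactly two optima, at distance $r$. Let $n\ge8m$ exceed a suitable absolute constant. By appending $n-m$ variables to $g$ and adding a linear function with arbitrarily small coefficients, one obtains a function $f$ and a feasible point $\xold$ with $\delta=r$ for which the following holds. For all $\gamma\le n/4$ and $t\ge0$, the re-optimization time $T$ of the \algo satisfies
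\[
\Pr[T>t]\ge\exp\Big(-\frac{2\Lambda m(\gamma+1)}n\Big)-\frac1{n^2}-\frac t{n^r}.
\]
\end{theorem}

\begin{proof}
Let $x$ and $y$ be the optima of $g$. Slightly change the coefficient of one bit in $x\oplus y$. We obtain a function $g'$ and an $\eps>0$ with $g'(y)>g'(x)>g'(z)+\eps n$ for all $z\notin\{x,y\}$. For $z\in\{0,1\}^m$ and $w\in\{0,1\}^{n-m}$, put
\[
f(z,w)=g'(z)-\eps|w|,\qquad \xold=(x,0).
\]
The unique optimum is $(y,0)$, so $\delta=r$. We call the first $m$ bits the \emph{core}. A point is \emph{clean} if its core is $x$, and \emph{dirty} otherwise. A dirty point whose core is not $y$ is worse than every clean point.

Consider an auxiliary run that uses the same random choices but discards all dirty offspring. Let $A$ be the event that no dirty offspring of this run belongs to a cell that is empty at that moment. If $A$ holds, the real run agrees with the auxiliary run until a mutation flips, among the core bits, exactly those in $x\oplus y$. No optimum is found before then. Such a mutation has probability at most $n^{-r}$ per iteration, so
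\[
\Pr[T>t]\ge\Pr[A]-tn^{-r}.
\]
It remains to bound $\Pr[A]$, and from now on we consider only the auxiliary run. Call a mutation \emph{large} if it flips more than $\Lambda$ bits, and \emph{small} otherwise.

We first dispose of large mutations. As long as some cell is empty, there is an occupied cell $j\le\gamma$ such that cell $j+1$ is empty. The occupant of cell $j$ has at least $n/2$ zero-bits outside the core. Hence some cell is filled with probability at least $1/(4e(\gamma+1))$. The expected time until all cells are occupied is thus at most $4e(\gamma+1)^2\le n^2$. Each mutation is large with probability at most $1/\Lambda!\le n^{-4}$, independently of the past. So the probability that a large mutation occurs while some cell is empty is at most $n^{-2}$.

Before the first large mutation, every stored point has distance at most $\gamma+\Lambda$ from $\xold$. For cell $\gamma+1$ this holds when it is first filled, and later replacements cannot increase the distance. Fix the current archive and the parent. Let $\mathcal M_s$ be the set of small mutations that flip exactly $s$ core bits and whose offspring belongs to an empty cell.

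Given a mutation in $\mathcal M_s$, replace its $s$ core flips by flips of $s$ other positions, chosen among the zero-bits of the parent outside the core that the mutation did not flip. This preserves the probability of the mutation and the distance of the offspring from $\xold$. It therefore yields a mutation in $\mathcal M_0$. There are at least $n-m-\gamma-2\Lambda\ge n/2$ positions to choose from. On the other hand, each mutation in $\mathcal M_0$ arises from at most $\binom{\Lambda}{s}\binom ms$ mutations in $\mathcal M_s$. Double counting gives
\[
\Pr[\mathcal M_s]\le\frac{\binom\Lambda s\binom ms}{\binom{\lceil n/2\rceil}s}\Pr[\mathcal M_0]\le\binom ms\Big(\frac{2\Lambda}n\Big)^s\Pr[\mathcal M_0].
\]
We sum over $s$. Conditional on a small mutation reaching an empty cell, the offspring is clean with probability at least $\pi=(1+2\Lambda/n)^{-m}$. Each clean outcome fills one of the $\gamma+1$ initially empty cells. So with probability at least $\pi^{\gamma+1}$, no dirty offspring reaches an empty cell before the first large mutation. Altogether,
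\[
\Pr[A]\ge\pi^{\gamma+1}-n^{-2}\ge\exp\big(-2\Lambda m(\gamma+1)/n\big)-n^{-2}.\qedhere
\]
\end{proof}

The change behind this instance can be very small. If the coefficient modified at the start of the proof is moved in the opposite direction, then $\xold$ is the unique optimum. So the old and the new function need to differ in only one weight.

\subsection{The Characterization}

Call a nonempty class $\F$ of functions \emph{closed} if it is closed under adding linear functions and under appending variables that have no influence on the value. Let $T_\F(n,\gamma)$ be the supremum of the expected re-optimization time of the \algo over all $f\in\F$ on $n$ bits and all feasible $\xold$ with $\delta\le\gamma$. Every feasible $\xold$ is the unique optimum of $f_\lambda\in\F$ for large $\lambda$. Hence $T_\F(n,\gamma)$ is precisely the worst-case cost of a linear change that moves the optimum by at most $\gamma$ bits.

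\begin{theorem}\label{thm:dichotomy}
Let $\F$ be closed, let $r=\sup_{f\in\F}\rho(f)$, and let $\gamma=\gamma(n)\le n/4$.
\begin{enumerate}
\item If $r<\infty$ and $\gamma\ge r$, then $n^{r-o(1)}\le T_\F(n,\gamma)\le2e(\gamma+1)\gamma\,n^r$.
\item If $r=\infty$ and $\gamma\to\infty$, then $T_\F(n,\gamma)=n^{\omega(1)}$.
\end{enumerate}
In particular, for $\gamma\to\infty$, the \algo re-optimizes $\F$ in polynomial expected time if and only if $\F$ has bounded radius.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bounds, fix $f\in\F$ and let $r'=\rho(f)$. Some function $g=f+\ell$ has exactly two optima, at distance $r'$. The instances that Theorem~\ref{thm:lower} builds from $g$ lie in $\F$, and they satisfy $\delta=r'\le\gamma$ for large $n$.

Since $m$ is fixed and $\Lambda=o(\log n)$, the exponential term in Theorem~\ref{thm:lower} is some $q\ge n^{-o(1)}$. For $t=qn^{r'}/3$ and large $n$ we get $\Pr[T>t]\ge q/2$. Therefore $T_\F(n,\gamma)\ge n^{r'-o(1)}$. In the first case we can choose $f$ with $r'=r$. In the second case we can make $r'$ arbitrarily large.
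\end{proof}

The theorem also shows that the success of the \algo on \textsc{LeadingOnes} does not survive linear changes. For $n\ge2$, the only optima of $\textsc{LeadingOnes}(x)-|x|+\frac12(x_n-x_1)$ are $0^n$ and $1^n$. So \textsc{LeadingOnes} has radius $n$.

\section{Re-Optimizing without Diversity}
\label{sec:oea}

Theorem~\ref{thm:upper} has no analogue for the \oea.

\begin{theorem}\label{thm:oea}
There are constants $r_0$ and $c>0$ with the following property. For every sufficiently large multiple $\delta$ of $400$ and every $n\ge\delta/c$, there are a function $f$ on $n$ bits and a feasible point $\xold$ at distance $\delta$ from the nearest optimum such that
\begin{enumerate}
\item $\rho(f)\le r_0$,
\item the \algo with $\gamma\ge\delta$ has expected re-optimization time $O(\gamma n\log\delta)$, and
\item with probability at least $1-2^{-c\delta}$, the \oea needs more than $2^{c\delta}n$ iterations.
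\end{enumerate}
The last statement holds for every rule that decides between a parent and an offspring of equal fitness.
\end{theorem}

We use a long sequence $S_1,S_2,\dots$ of almost disjoint sets. The old solution is $S_1$, and the optimum is the empty set. While the current solution contains a noticeable part of $S_s$, the fitness pulls it towards $S_{s+1}$. By the time the \oea has removed enough of $S_s$, it has collected most of $S_{s+1}$, and the process repeats. A cardinality constraint ensures that only a constant number of the sets matter near any one point. This keeps the radius bounded. We make no attempt to obtain good constants.

\subsection{The Function}

Write $\delta=400u$, let $Q=8\cdot10^5$, and let $M=\lceil2^{c\delta}\rceil$. The function depends only on a \emph{core} of $N=3Q\delta$ bits, which consists of three disjoint copies of $[\delta]\times[Q]$. In all formulas of this section, $x$ stands for the set of one-bits in the core.

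We need sets $S_1,\dots,S_{M+1}$ of size $\delta$ such that any three consecutive sets are pairwise disjoint and
\begin{equation}\label{eq:design}
|S_s\cap S_t|\le u/1000\quad\text{for } s\ne t.
\end{equation}
Let $S_s$ be the graph of a random map $[\delta]\to[Q]$, placed in copy number $s\bmod3$. The intersection size of two sets in the same copy is binomial with mean $\delta/Q=u/2000$. By a Chernoff bound, it violates~\eqref{eq:design} with probability at most $e^{-u/6000}$. A union bound shows that suitable sets exist when $c$ is small. We put $S_0=\emptyset$.

For $s\in[M]$, define the linear function
\[
g_s(x)=160\big(|x\cap S_s|-20u\big)+H(x,S_{s+1}),
\]
and let $g_s^+=\max\{g_s,0\}$. With $W=200\delta$, set
\[
f(x)=\begin{cases}-|x|-\sum_{s=1}^MW^{M+1-s}g_s^+(x)&\text{if }|x|\le3\delta,\\-\infty&\text{otherwise.}\end{cases}
\]
On feasible points, $|x|$ and all $g_s^+(x)$ are integers between $0$ and $W-1$. Maximizing $f$ therefore means minimizing $(g_1^+,\dots,g_M^+,|x|)$ lexicographically. Feasible points also satisfy $0\le H(x,S_{s+1})\le4\delta=1600u$, and so
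\begin{equation}\label{eq:threshold}
|x\cap S_s|\le10u\ \Rightarrow\ g_s(x)\le0,\qquad\qquad|x\cap S_s|>20u\ \Rightarrow\ g_s(x)>0.
\end{equation}
The optima are the points with empty core. We let $\xold=S_1$, with all bits outside the core equal to zero.

\begin{proof}[Proof of Theorem~\ref{thm:oea}, parts 1 and 2]
Call an index $s$ \emph{near} a feasible point $x$ if $|x\cap S_s|\ge5u$. Fewer than $300$ indices are near $x$, since otherwise~\eqref{eq:design} would give
\[
|x|\ge300\cdot5u-\binom{300}2\frac u{1000}>1200u=3\delta .
\]
Let $r_0$ be the number $R$ of Lemma~\ref{lem:split} for $m=600$ and $\Delta=161$. We assume $5u\ge r_0$.

Suppose that $x$ and $y$ are the only optima of $f+\ell$ and have distance more than $r_0$. Apply Lemma~\ref{lem:split} to the number of one-bits in the core and to all $g_s$ with $s$ near $x$ or near $y$. Let $U$ be the resulting set. The cardinality constraint is a concave function of the number of one-bits, so $x\oplus U$ and $y\oplus U$ are feasible. If $s$ is near neither $x$ nor $y$, then $g_s^+$ vanishes on all four points, by~\eqref{eq:threshold} and $|U|\le5u$. The other terms of $f$ are concave functions of the chosen linear functions. Hence
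\[
(f+\ell)(x\oplus U)+(f+\ell)(y\oplus U)\ge(f+\ell)(x)+(f+\ell)(y).
\]
So $x\oplus U$ is a third optimum, a contradiction. This proves part~1.

For part~2, let $i\le\delta$. A point at distance $i$ from $\xold$ has $g_1\ge g_1(\xold)-161i$ and at least $\delta-i$ one-bits in the core. The points obtained by deleting $i$ elements of $S_1$ attain both bounds, and no other points attain the second. They also have $g_s\le0$ for all $s\ge2$. They are therefore exactly the best points at distance $i$. Once such a point is stored and $i<\delta$, a best point at distance $i+1$ is generated with probability at least $(\delta-i)/(2e(\gamma+1)n)$ per iteration. The expected waiting times add up to $O(\gamma n\log\delta)$.
\end{proof}

\subsection{Lower Bound for the $(1+1)$ EA}

For $s\in[M+1]$, call a feasible point $x$ \emph{$s$-ready} if
\[
g_t(x)\le0\text{ for all }t<s,\qquad|x\cap S_s|\ge200u,\qquad|x\setminus(S_{s-1}\cup S_s)|\le5u.
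\]

\begin{proof}[Proof of Theorem~\ref{thm:oea}, part 3]
The point $\xold$ is $1$-ready. We apply Lemma~\ref{lem:phase} below $M$ times. With probability at least $1-Me^{-c_1\delta}$, the run lasts more than $2nM$ iterations. For small $c$ and large $\delta$, this probability is at least $1-2^{-c\delta}$.
\end{proof}

\begin{lemma}\label{lem:phase}
There is an absolute constant $c_1>0$ such that the following holds for all sufficiently small $c$ and large $\delta$. Let $s\le M$ and start the \oea in an $s$-ready point. With probability at least $1-e^{-c_1\delta}$, it is in an $(s+1)$-ready point at some time $\tau>2n$ and has not found an optimum until then.
\end{lemma}

\begin{proof}
Let $x_0$ be the starting point and $X=x_0\setminus S_s$. By~\eqref{eq:threshold}, $|X\cap S_{s-1}|\le20u$, and hence $|X|\le25u$. An iteration \emph{hits} a core position if its mutation flips this position and no other core position. Let $Z$ be the set of core positions that are flipped together with another core position in one of the first $5n$ mutations.

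We first show that the following events, which depend only on the mutations, hold together with probability at least $1-e^{-c_1\delta}$.
\begin{enumerate}
\item[(a)] $|Z|\le u$.
\item[(b)] At least $22u$ elements of $x_0\cap S_s$ are not hit in iterations $1,\dots,2n$.
\item[(c)] At most $8u$ elements of $X\cap S_{s-1}$ are not hit in iterations $1,\dots,n$.
\item[(d)] At most $4u$ elements of $X$ are not hit in iterations $1,\dots,2n$.
\item[(e)] At most $160u$ elements of $S_{s+1}$ are not hit in iterations $n+1,\dots,2n$.
\item[(f)] At most $8u$ elements of $S_s$ are not hit in iterations $n+1,\dots,5n$.
\end{enumerate}
Choose $c$ so small that $N/n\le10^{-3}$ and $20N^2/n\le u/10$. For one mutation, let $Y$ be the number of core flips if there are at least two, and $Y=0$ otherwise. Then
\[
E[2^Y]\le1+\sum_{j\ge2}\frac{(2N/n)^j}{j!}\le1+(2N/n)^2.
\]
By independence and Markov's inequality, (a) fails with probability at most $e^{20N^2/n}2^{-u}\le e^{-u/2}$.

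A fixed position is hit in one iteration with probability between $0.999/n$ and $1/n$. The expectation of the count in (b) is therefore at least $26u$. The expectations in (c), (d), (e), and (f) are at most $7.4u$, $3.4u$, $148u$, and $7.4u$, respectively. Each count is a number of empty bins among at most $\delta$ bins in a balls-and-bins experiment. The indicators of empty bins are negatively associated and obey the Chernoff--Hoeffding bounds~\cite{DR}. A deviation by $u/2$ in a given direction thus has probability at most $\exp(-u^2/(2\delta))=e^{-u/800}$. This proves the claim, and we assume (a)--(f) from now on.

Let $\tau$ be the first iteration after which the current point has $g_s\le0$. By (a) and (b), at least $21u$ elements of $x_0\cap S_s$ are not flipped at all in the first $2n$ iterations. By~\eqref{eq:threshold}, $\tau>2n$.

Consider the iterations up to $\min\{\tau,5n\}$. Selection keeps $g_t\le0$ for all $t<s$, and the parent has $g_s>0$. Since $S_s\cap S_{s+1}=\emptyset$, a hit lowers $g_s$ if it moves the point towards $S_{s+1}$, and raises $g_s$ otherwise. Hits of the second kind are rejected. Thus a position outside $Z$ that agrees with $S_{s+1}$ keeps its value. It follows that the current point stays within
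\[
V=x_0\cup S_{s+1}\cup Z,
\]
and so does the offspring of every hit towards $S_{s+1}$.

We have $|V|\le826u\le3\delta$. For $t\le s-2$, we have $|V\cap S_t|\le6u+3u/1000\le 10u$. So all subsets of $V$ are feasible and have $g_t\le0$ for $t\le s-2$. A hit towards $S_{s+1}$ is therefore accepted unless $s\ge2$ and it makes $g_{s-1}$ positive.

Deleting an element outside $S_s$ lowers $g_{s-1}$. Hence every hit that deletes an element of $X\setminus S_{s+1}$ is accepted. Recall that $S_{s-1}\cap S_{s+1}=\emptyset$. By (a) and (c), from the end of iteration $n$ on, the current point contains at most $9u$ elements of $S_{s-1}$. By~\eqref{eq:threshold}, every later hit towards $S_{s+1}$ is accepted.

If $\tau$ were larger than $5n$, then (a) and (f) would leave at most $9u$ elements of $S_s$ after iteration $5n$. This would give $g_s\le0$, so in fact $\tau\le5n$. After iteration $\tau$, the current point has $g_t\le0$ for all $t\le s$. By (a) and (e), it contains at least $239u$ elements of $S_{s+1}$. By (a) and (d), it has at most $5u$ elements outside $S_s\cup S_{s+1}$. It is thus $(s+1)$-ready. In particular it is not optimal, so no optimum was generated before.
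\end{proof}

The values of $f$ are extremely large, and for integer-valued functions of constant radius this cannot be avoided. To see this, let $x$ be feasible, let $z$ be optimal, and consider the polyhedron from Lemma~\ref{lem:radius}. The vector from $(x,f(x))$ to $(z,f(z))$ is a nonnegative combination of the edge vectors at $(x,f(x))$. Each bounded edge raises the linear function $H(\cdot,x)$ by at least one, so the coefficients of the bounded edges sum to at most $n$. One of them therefore gains at least $(f(z)-f(x))/n$. By multiplicative drift~\cite{DJW}, the \oea has expected time at most $en^{\rho(f)+1}(1+\ln G)$, where $G\ge1$ is the initial fitness gap. Theorem~\ref{thm:oea} shows that a dependence on $G$ is necessary for the \oea, and Theorem~\ref{thm:upper} shows that structural diversity removes it.

\section{Weighted Matroid Intersection}
\label{sec:intersection}

In the proof of Theorem~\ref{thm:lower}, a half-finished change is lost because it competes with irrelevant changes of the same size. To protect it, a cell should also record where the change is unfinished. We show that two positions are enough for a large class of problems of unbounded radius.

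The \emph{pair REA} has a cell $(i,P)$ for each $i\in[0..n]$ and each $P\subseteq[n]$ with $|P|\in\{0,2\}$. A point $x$ belongs to all cells with $d(x)=i$ and $P\subseteq x$. Initially, $\xold$ is stored in all its cells. Each iteration selects an occupied cell uniformly at random and applies standard bit mutation to its occupant. A feasible offspring takes over each of its cells that is empty or has a worse occupant. Among points of equal fitness, the lexicographically larger one counts as better. For $n\ge2$ there are at most $n^3$ cells, and the algorithm has no parameter $\gamma$.

Let $v$ be an M$^\natural$-concave function on $\{0,1\}^n$, and let $G_1,\dots,G_m$ be a partition of $[n]$ into classes. The \emph{excess} of $x$ is
\[
\ex(x)=\sum_{j=1}^m\max\{|x\cap G_j|-1,0\},
\]
and $x$ is \emph{conflict-free} if $\ex(x)=0$. We want to maximize $v$ over the conflict-free points. We use the penalized fitness $f=v-C\cdot\ex$, where $C$ is larger than the difference of any two finite values of $v$. The algorithm is not told the partition.

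\begin{theorem}\label{thm:intersection}
Let $\xold$ be feasible and conflict-free. The expected re-optimization time of the pair REA on $f$ is at most $2e\delta n^6$.
\end{theorem}

We use three facts from discrete convex analysis~\cite[Chapter~6]{Murota}.
\begin{enumerate}
\item[(M1)] M$^\natural$-concavity is preserved by adding linear functions, by the reflection $x\mapsto\one-x$, and by sums of functions on disjoint sets of variables.
\item[(M2)] If $h$ is M$^\natural$-concave on $\{0,1\}^n$, then $\Phi(b)=\max\{h(z)\mid|z\cap G_j|\le b_j\text{ for all }j\}$ is M$^\natural$-concave on $\Z^m$. This is an aggregation followed by a convolution with the indicator function of $\Z_{\ge0}^m$.
\item[(M3)] A feasible point $b$ maximizes an M$^\natural$-concave function $\Phi$ on $\Z^m$ if $\Phi(b)\ge\Phi(b-e_i+e_j)$ for all $i,j\in[0..m]$.
\end{enumerate}

Taking for $v$ a linear function on the independent sets of a matroid gives maximum weight branchings and bipartite matchings, with one bit per edge. Taking a sum of gross substitutes valuations, with one bit per bidder and item, gives welfare maximization.

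For the intersection of two arbitrary matroids on a set $E$ with weights $w$, we use two bits per element, and these two bits form a class. A string is then a pair $(X,Y)$ of subsets of $E$. Let $v(X,Y)=w(X)$ if $X$ is independent in the first matroid and $E\setminus Y$ is independent in the second, and let $v(X,Y)=-\infty$ otherwise. By (M1), $v$ is M$^\natural$-concave. In a feasible conflict-free pair we have $X\subseteq E\setminus Y$, so $X$ is a common independent set. Conversely, every common independent set $X$ is represented by $(X,E\setminus X)$. Starting from $X=\emptyset$, Theorem~\ref{thm:intersection} also gives a bound of $O(n^7)$ for solving the problem from scratch.

The proof follows the supported points as in Section~\ref{sec:general}. Consecutive supported points can now be far apart, and the following structural lemma bridges the gap. The prices in its proof are the smallest equilibrium prices known from the theory of gross substitutes~\cite{GulS}.

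\begin{lemma}\label{lem:bridge}
Let $h$ be M$^\natural$-concave on $\{0,1\}^n$. Suppose that its maximum over the conflict-free points is finite and is attained by exactly two points $x$ and $y$. Then there is a sequence of at most $2n$ steps from $x$ to $y$, each flipping at most two bits, in which every point $z\notin\{x,y\}$ has the following property. It has two elements in some class $G_j$ and at most one in every other class, and it maximizes $h$ among all such points, with $h(z)$ finite.
\end{lemma}

\begin{proof}
We may assume $H(x,y)\ge3$. Take $\Phi$ from (M2) and define the price of class $j$ as
\[
p_j=\Phi(\one+e_j)-\Phi(\one)\ge0,\qquad\text{with }p_0=0.
\]
Let $i\in[m]$ and $j\in[0..m]\setminus\{i\}$. We apply~\eqref{eq:exchange} to $\one+e_i$ and $\one-e_i+e_j$ at index $i$. Every possible exchange gives the same right-hand side, and we obtain
\[
\Phi(\one+e_i)+\Phi(\one-e_i+e_j)\le\Phi(\one)+\Phi(\one+e_j).
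\]
This is trivially true if the second point is infeasible. It says that $\Phi(\one-e_i+e_j)\le\Phi(\one)-p_i+p_j$, which also holds for $i=0$ and for $i=j$. By (M3), the vector $\one$ maximizes $\Phi(b)-\sum_jp_jb_j$. Let $\mu=\Phi(\one)-\sum_jp_j$ be the maximum value. Then
\[
h_p(z):=h(z)-\sum_jp_j|z\cap G_j|\le\mu\qquad\text{for all }z.
\]

Call a class \emph{priced} if $p_j>0$. Let $\mathcal Z$ be the set of points $z$ that have $h_p(z)=\mu$ and $\ex(z)\le1$ and that meet every priced class. We make three observations.
\begin{itemize}
\item We have $x,y\in\mathcal Z$. Indeed, $h(x)=\Phi(\one)$ gives $h_p(x)\ge\mu$, and the inequality would be strict if $x$ missed a priced class. The same applies to $y$.
\item For every priced class $G_j$, some point of $\mathcal Z$ has two elements in $G_j$. Indeed, a point $z$ attaining $\Phi(\one+e_j)$ has $h_p(z)\ge\mu$, and the inequality would be strict if $z$ did not use the full capacity of a priced class.
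\item A conflict-free $z\in\mathcal Z$ has $h(z)=\Phi(\one)$ and thus equals $x$ or $y$. A point $z\in\mathcal Z$ with two elements in $G_j$ has $h(z)=\Phi(\one)+p_j=\Phi(\one+e_j)$ and thus has the property stated in the lemma.
\end{itemize}
It therefore suffices to connect $x$ and $y$ within $\mathcal Z$.

Call an element $a$ of $z\in\mathcal Z$ \emph{removable} if $z\setminus\{a\}$ is conflict-free and meets every priced class. Let $t\in\{x,y\}$ and let $a\in z\setminus t$ be removable. Both $z$ and $t$ maximize $h_p$. By~\eqref{eq:exchange}, we obtain another maximizer from $z$ by deleting $a$ and adding at most one element of $t\setminus z$. The new point lies in $\mathcal Z$. We call this a \emph{step towards $t$}.

If $z\in\mathcal Z$ has two elements in one class, then both are removable, and at least one of them is not in $t$. So we can take steps towards $t$ until we reach a conflict-free point, which is $x$ or $y$. This takes at most $n$ steps, and it never changes a position that already agrees with $t$.

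Call $z\in\mathcal Z$ \emph{mixed} if it agrees with $x$ in some position of $x\oplus y$ and with $y$ in another. From a mixed point, the steps towards $x$ cannot end in $y$, and the steps towards $y$ cannot end in $x$. The two walks together then form the required sequence. It remains to find a mixed point.

Take a class $G_j$ that meets $x\oplus y$. Suppose first that it is not priced. By symmetry, we may assume that it contains an element $a\in x\setminus y$. Then $a$ is removable from $x$, and we put $z=x$.

Suppose now that $G_j$ is priced, and take $z\in\mathcal Z$ with two elements in $G_j$. If $z$ is mixed, we are done. Otherwise, by symmetry, $z$ agrees with $x$ on all of $x\oplus y$. The points $x$ and $y$ each have exactly one element in $G_j$, and these two elements differ. The element $a$ that belongs to $x$ lies in $z\setminus y$ and is removable.

In both cases, take one step from $z$ towards $y$ that deletes $a$. The result differs from $x$ in one or two positions of $x\oplus y$. Since $H(x,y)\ge3$, it is mixed.
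\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intersection}]
Let $\tilde v(x)=v(x)+\sum_{i=1}^n\eps^ix_i$ for a sufficiently small $\eps>0$. This function is M$^\natural$-concave and injective on the feasible points. The function $\tilde v-C\cdot\ex$ orders these points exactly as the algorithm does.

We claim that, for every $\lambda$, no three feasible points have the same value of $\tilde v-\lambda d$. By injectivity, three such points $x,y,z$ would have distinct distances. They would also satisfy
\[
(d(y)-d(z))\,\tilde v(x)+(d(z)-d(x))\,\tilde v(y)+(d(x)-d(y))\,\tilde v(z)=0.
\]
The left-hand side is a polynomial in $\eps$. It is not the zero polynomial, because three distinct 0/1 vectors are affinely independent. There are finitely many triples, so the claim holds for all small $\eps>0$.

Apply Lemma~\ref{lem:step} repeatedly to the restriction of $\tilde v$ to the conflict-free points, starting from $\xold$. The distance grows each time. By~\eqref{eq:supported}, we arrive at an optimum of $f$ after at most $\delta$ applications. By the claim, any two consecutive points of this chain are the only two conflict-free maximizers of some $h=\tilde v-\lambda d$. We connect them by Lemma~\ref{lem:bridge}. The result is a fixed sequence from $\xold$ to an optimum with at most $2n\delta$ steps, each flipping one or two bits.

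Every point $z$ of this sequence is the best point of one of its cells. If $z$ is conflict-free, take the cell $(d(z),\emptyset)$. If $z$ has two elements in $G_j$, take the cell $(d(z),z\cap G_j)$. In either case, $z$ has the smallest excess in the cell, and points of larger excess are worse by the choice of $C$. Among the points of the cell with the same excess, $z$ maximizes $h$. Since $d$ is constant on the cell, $z$ also maximizes $\tilde v$ among them.

Hence a point of the sequence is never lost once it has been generated. It is then selected with probability at least $n^{-3}$ per iteration, and it is mutated into its successor with probability at least $1/(en^2)$. The expected total time is at most $2n\delta\cdot en^5$.
\end{proof}

The additional cells are needed. Take the fitness function for unit weight matchings on an even cycle of length $r$, and apply Theorem~\ref{thm:lower} to it. The resulting instances are covered by Theorem~\ref{thm:intersection}. For $r=\gamma=\Theta(n^{1/3})$, the \algo needs expected time $\Omega(n^r)$ on them.

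\section{Conclusions}

Keeping one solution per Hamming distance lets an evolutionary algorithm follow the optimum as the old instance is gradually turned into the new one. For closed classes and $\gamma\le n/4$, we have seen that this takes polynomial time exactly when the radius is bounded, and that the \oea can be exponentially slower on such classes. Recording two further positions per cell suffices for weighted matroid intersection.

Three questions remain. Our lower bound does not cover $\gamma$ close to $n$, where irrelevant bits can no longer fill all cells. The constant $r_0$ in Theorem~\ref{thm:oea} is very large, and we do not know whether the \oea is polynomial on all M$^\natural$-concave functions. Finally, it would be interesting to find a quantity that characterizes the pair REA in the way the radius characterizes the \algo.

\end{document}
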